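# Hashin–Shtrikman free material optimization is within a sharp factor of two of realizable design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-loadcase compliance minimization with two well-ordered isotropic phases in two and three dimensions. Tyburec, Stingl and Ma relaxed the planar problem by admitting all tensors that dominate the weak phase and satisfy the Hashin–Shtrikman upper bound one strain at a time. We bound the error of this relaxation in both dimensions. Every tensor admissible at volume fraction $\rho$ is dominated by a sequential laminate of volume fraction $2\rho/(1+\rho)$. At equal volume, the optimal two-phase compliance is at most twice the relaxed value, for any number of loadcases. In the plane, the factor two is optimal for every stiff phase: two loadcases approach it at high contrast and small volume. In space, it is the best constant independent of the Poisson ratio $\nu$ of the stiff phase. It is approached as $\nu\to-1$, and for no $\nu$ can it be lowered below $79/49$. The spatial proof compares quadratic forms with the smallest singular value of a symmetric matrix and uses Hilbert's theorem on ternary quartics. In the plane, we also show that imposing orthotropy leaves the discrete relaxed optimum unchanged for any number of loadcases.

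## 1. Introduction

Free material optimization (FMO) takes the elasticity tensor field as the design variable. If the admissible set contains all composites of two given phases, its optimal value is a lower bound on the compliance of every structure made of them. The usefulness of this bound depends on how far it can fall below the true optimum.

This paper answers that question for the tightest model in the hierarchy of Tyburec, Stingl and Ma [14]. Section 1.1 describes the model, Section 1.2 reviews the relevant bounds, and Section 1.3 lists the contributions.

### 1.1. Free Material Optimization

Classical FMO measures material by an invariant of the tensor, such as its trace [6, 15]. Tyburec et al. [14] instead constrain planar tensors by zeroth-order, Voigt and Hashin–Shtrikman (HS) energy bounds. They prove that the continuum HS model, called HS-FMO, is exact for one loadcase. For several loadcases they note that it generally gives only a lower bound, and they leave the size of the gap open. Their HS computations also impose orthotropy, and they interpret the resulting multi-loadcase optimum as a bound for orthotropic composites only. Tighter bounds and three-dimensional formulations are among their proposed extensions.

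### 1.2. Energy Bounds and Laminates

The bounds of Hashin and Shtrikman [10] were shown to be attained by sequential laminates by Francfort and Murat [8]. Avellaneda [5] proved that every composite of two well-ordered isotropic phases is dominated by such a laminate. Allaire and Kohn [3, 4] developed the optimal bounds on single energies and on sums of energies. These results give the exact relaxation of multi-loadcase compliance minimization [1, 2].

For a void phase, Bogdan [7, Theorem 8] has recently described the closure of the effective tensors as the set of all nonnegative tensors below a laminate. He remarks that testing one load at a time does not suffice for membership. We know of no earlier sharp estimate of this discrepancy.

Our main inequality resembles the noncommutative little Grothendieck inequality [12], although we do not use that theorem. We do use Hilbert's theorem on ternary quartics [11] in its dual form [13], whose application to elastic laminates goes back to Francfort, Murat and Tartar [9]. Here it serves to decompose a family of stresses.

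### 1.3. Aims and Contributions

The aim is to determine how much any further tightening of HS-FMO can gain. For two well-ordered isotropic phases, the contributions are:

1. In dimensions two and three, every HS-admissible tensor is dominated by a laminate with at most twice the volume fraction. At equal volume, the two-phase optimum is at most twice the HS-FMO value (Theorem 3.4).
2. In the plane, every HS-admissible tensor lies below an orthotropic one that is admissible at the same volume fraction (Corollary 3.6).
3. The factor two is optimal for each planar stiff phase. In space it is optimal among constants independent of the Poisson ratio. Two loadcases suffice for both statements (Theorem 4.3).

Section 2 fixes notation. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes. One computation is deferred to Appendix A.

## 2. Notation

Let $d\in\{2,3\}$, and let $\mathbb S^{d\times d}$ be the space of symmetric matrices with the Frobenius product $\langle\cdot,\cdot\rangle$. Fourth-order tensors are self-adjoint maps on this space. We write $\mathbf E[\varepsilon]=\langle\mathbf E\varepsilon,\varepsilon\rangle$ and use $\preceq$ for the Loewner order. The adjugate of $\sigma$ is $\operatorname{adj}\sigma$, and $s(\sigma)$ is the smallest absolute value of an eigenvalue of $\sigma$.

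The phases $\mathbf 0\prec\mathbf E^-\prec\mathbf E^+$ are isotropic. The stiff phase has bulk modulus $\kappa^+$, shear modulus $\mu^+$ and Poisson ratio $\nu$. For a unit vector $n$ and $\sigma=\mathbf E^+\eta$, set $\sigma_{nn}=n\cdot\sigma n$ and
$$
\mathbf F_n[\eta]=\mathbf E^+[\eta]-\frac{|\sigma n|^2}{\mu^+}+\Big(\frac1{\mu^+}-\frac1{\kappa^++2\mu^+(d-1)/d}\Big)\sigma_{nn}^2 .\tag{2.1}
$$
This is the energy of a thin layer of stiff material with normal $n$ and free faces, so $\mathbf F_n\succeq\mathbf 0$. Further, let
$$
g(\eta)=\max_{|n|=1}\mathbf F_n[\eta],\qquad \mathcal M=\operatorname{Conv}\{\mathbf F_n:|n|=1\},\qquad \mathbf R=\big((\mathbf E^-)^{-1}-(\mathbf E^+)^{-1}\big)^{-1}.
$$
The compact set $\mathcal M$ contains the average of $\mathbf F_n$ under every probability distribution of $n$. An overline denotes such an average.

## 3. Methods

We first reduce the comparison of the two design problems to an inequality between quadratic forms (Sections 3.1–3.2). We then prove that inequality in the plane (Section 3.3) and in space (Sections 3.4–3.6).

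### 3.1. Continuum Formulation and Laminate Coordinates

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, clamped on a boundary part $\Gamma_{\rm D}$ of positive measure. Let $\mathcal U_0$ be the space of $H^1$ displacements vanishing there. For finitely many bounded load functionals $\ell_j$, put
$$
c_j(\mathbf E)=\sup_{u\in\mathcal U_0}\Big\{2\ell_j(u)-\int_\Omega\mathbf E[\varepsilon(u)]\Big\},\qquad J(\mathbf E)=\sum_jc_j(\mathbf E).\tag{3.1}
$$
Equivalently, $c_j(\mathbf E)$ is the minimum of $\int_\Omega\mathbf E^{-1}[\sigma]$ over stresses in equilibrium with $\ell_j$.

For $V\in(0,1)$, let $J_{\rm hom}(V)$ be the infimum of $J$ over fields with values in $\{\mathbf E^-,\mathbf E^+\}$ whose stiff phase has volume at most $V|\Omega|$. Let $G_\rho$ be the $G$-closure at stiff-phase fraction $\rho$. Whenever $\mathbf R+\rho\mathbf Q\succ\mathbf 0$, define
$$
\mathbf L(\rho,\mathbf Q)^{-1}=(\mathbf E^+)^{-1}+(1-\rho)(\mathbf R+\rho\mathbf Q)^{-1}.\tag{3.2}
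$$
We use the following classical results.

**Theorem 3.1 (Laminates and relaxation [5, 8], [1, Chapters 2 and 4]).**

1. For $\mathbf M\in\mathcal M$, the tensor $\mathbf L(\rho,\mathbf M)$ belongs to $G_\rho$ and is a finite-rank sequential laminate.
2. Every $\mathbf E\in G_\rho$ satisfies $\mathbf E\preceq\mathbf L(\rho,\mathbf M)$ for some $\mathbf M\in\mathcal M$.
3. $J_{\rm hom}(V)$ equals the infimum of $J$ over measurable pairs with $\mathbf E(x)\in G_{\rho(x)}$ and $\int_\Omega\rho\le V|\Omega|$.

Thus the optimal upper bound on one energy is $f^{\rm HS}(\varepsilon;\rho)=\max_{\mathbf M\in\mathcal M}\mathbf L(\rho,\mathbf M)[\varepsilon]$. The admissible set of [14], which we also use for $d=3$, is
$$
\mathcal A^{(2)}(\rho)=\{\mathbf E\succeq\mathbf E^-:\ \mathbf E[\varepsilon]\le f^{\rm HS}(\varepsilon;\rho)\text{ for all }\varepsilon\}.
$$
Let $J_{\rm HS}(V)$ be the infimum of $J$ over measurable pairs with $\mathbf E(x)\in\mathcal A^{(2)}(\rho(x))$ and $\int_\Omega\rho\le V|\Omega|$. Pure phases are admissible, so $J_{\rm HS}\le J_{\rm hom}$.

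**Lemma 3.2 (Laminate coordinates for the HS set).** Let $0<\rho<1$. Then $\mathbf E\in\mathcal A^{(2)}(\rho)$ if and only if $\mathbf E=\mathbf L(\rho,\mathbf Q)$ with $\mathbf Q\succeq-\mathbf R$ and $\mathbf Q[\cdot]\le g$.

*Proof.* Admissible tensors satisfy $\mathbf E^-\preceq\mathbf E\prec\mathbf E^+$. Formula (3.2) parametrizes all tensors in this range by $\mathbf Q\succeq-\mathbf R$. It also gives
$$
\mathbf L(\rho,\mathbf Q)[\varepsilon]=\min_\eta\Big\{\mathbf E^+[\varepsilon-\eta]+\frac{\mathbf R[\eta]+\rho\mathbf Q[\eta]}{1-\rho}\Big\}.
$$
By the minimax theorem, $f^{\rm HS}$ has the same representation with $g$ in place of $\mathbf Q[\cdot]$. Both are infimal convolutions of finite convex functions. Taking Fenchel conjugates and cancelling the conjugate of $\mathbf E^+[\cdot]$ shows that they are ordered exactly when $\mathbf Q[\cdot]\le g$. ∎

### 3.2. Replacing Admissible Tensors by Laminates

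The main algebraic result is the following. The tensor $\mathbf Q$ need not be positive semidefinite.

**Theorem 3.3 (Domination of quadratic minorants).** Let $d\in\{2,3\}$ and let $\mathbf E^+\succ\mathbf 0$ be isotropic. If $\mathbf Q[\eta]\le g(\eta)$ for all $\eta$, then $\mathbf Q\preceq2\mathbf M$ for some $\mathbf M\in\mathcal M$.

Its proof occupies Sections 3.3–3.6. We first derive its consequence for design.

**Theorem 3.4 (Factor-two guarantee).** Let $d\in\{2,3\}$, $\rho\in[0,1]$ and $\mathbf E\in\mathcal A^{(2)}(\rho)$. There is $\mathbf M\in\mathcal M$ such that
$$
\mathbf E\preceq\mathbf L\Big(\frac{2\rho}{1+\rho},\mathbf M\Big),\qquad \mathbf L(\rho,\mathbf M)^{-1}+(\mathbf E^+)^{-1}\preceq2\mathbf E^{-1}.\tag{3.3}
$$
Consequently, for all data as in Section 3.1,
$$
J_{\rm hom}\Big(\frac{2V}{1+V}\Big)\le J_{\rm HS}(V)\le J_{\rm hom}(V)\le2J_{\rm HS}(V)-J(\mathbf E^+).\tag{3.4}
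$$

*Proof.* For $\rho\in\{0,1\}$, any $\mathbf M$ works. Otherwise write $\mathbf E=\mathbf L(\rho,\mathbf Q)$ by Lemma 3.2, and choose $\mathbf M$ by Theorem 3.3. Then
$$
\mathbf R+\rho\mathbf Q\preceq(1+\rho)\mathbf R+2\rho\mathbf M\preceq2(\mathbf R+\rho\mathbf M).
$$
Inverting and using (3.2) gives (3.3).

For an admissible field, $\mathbf M(x)$ can be selected measurably, because (3.3) defines a closed relation with nonempty compact values. The first inequality in (3.3) gives a laminate design with no larger compliance. Its mean volume fraction is at most $2V/(1+V)$ by Jensen's inequality.

Next, integrate the second inequality in (3.3) at the equilibrium stress of $\mathbf E$. The complementary-energy principle yields
$$
c_j(\mathbf L(\rho,\mathbf M))+c_j(\mathbf E^+)\le2c_j(\mathbf E).
$$
Summation and Theorem 3.1 give (3.4). ∎

The replacement is pointwise and independent of the loads. It therefore also applies to worst-case compliance, and it can be chosen to preserve elementwise constant designs.

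### 3.3. The Planar Case

Normalize the Young modulus of the stiff phase to one. Then $\mathbf F_n[\eta]=(t\cdot\eta t)^2$ for a unit vector $t\perp n$, and $g(\eta)$ is the largest eigenvalue of $\eta^2$.

**Proposition 3.5 (Planar quadratic minorants).** For $d=2$, we have $\mathbf Q[\cdot]\le g$ if and only if $\mathbf Q\preceq\mathbf Q_P$ for some $P\succeq0$ with $\operatorname{Tr}P=1$, where $\mathbf Q_P[\eta]=\operatorname{Tr}(P\eta^2)$. Moreover, Theorem 3.3 holds for $d=2$.

*Proof.* Clearly $\mathbf Q_P[\cdot]\le g$. For the converse, write
$$
\eta=aI+Z(z),\qquad Z(z)=\begin{pmatrix}z_1&z_2\\z_2&-z_1\end{pmatrix},\qquad g(\eta)=(|a|+|z|)^2 .
$$
The hypothesis reads
$$
a^2+|z|^2-\mathbf Q[\eta]=:ha^2+2a\,b\cdot z+z\cdot Hz\ge-2|a||z| .
$$
Hence $h\ge0$, $H\succeq0$, and $|b\cdot z|\le|z|+\sqrt{h\,z\cdot Hz}$. The right side is the support function of the sum of the unit disk and a possibly degenerate ellipse. Thus $b=-k+b'$ with $|k|\le1$ and $(b'\cdot z)^2\le h\,z\cdot Hz$ for all $z$. It follows that
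$$
\mathbf Q[\eta]\le a^2+|z|^2+2a\,k\cdot z=\operatorname{Tr}(P\eta^2),\qquad P=\tfrac12(I+Z(k)).
$$

Now take a frame in which $P=\operatorname{Diag}(\pi_1,\pi_2)$. Give the tangents $e_1$, $e_2$, $(e_1\pm e_2)/\sqrt2$ the weights $\pi_1/2$, $\pi_2/2$, $1/4$, $1/4$. Then
$$
2\mathbf M[\eta]=\pi_1\eta_{11}^2+\pi_2\eta_{22}^2+\eta_{12}^2+a^2=\mathbf Q_P[\eta]+a^2.\qquad∎
$$

**Corollary 3.6 (Orthotropy without loss).** For $d=2$, every member of $\mathcal A^{(2)}(\rho)$ lies below an orthotropic member. Hence imposing orthotropy does not change the optimal value of the discrete HS model of [14], on any mesh and for any number of loadcases.

*Proof.* For $0<\rho<1$, replace $\mathbf L(\rho,\mathbf Q)$ by $\mathbf L(\rho,\mathbf Q_P)$. This tensor is admissible by Lemma 3.2 and orthotropic in the frame of $P$. At the endpoints, use the pure phases. Increasing the stiffness cannot increase any compliance. ∎

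### 3.4. Stress Formulation in Three Dimensions

Let $d=3$ and normalize $2\mu^+=1$. Put
$$
\theta=\frac{1+\nu}{2(1-\nu)}\in\Big(0,\frac32\Big),\qquad \alpha=\frac32-\theta .
$$
We regard all forms as functions of $\sigma=\mathbf E^+\eta=pI+D$, where $\operatorname{Tr}D=0$. Then (2.1) becomes
$$
\mathbf F_n[\eta]=W-2|\sigma n|^2+(2-\alpha)\sigma_{nn}^2,\qquad W:=\mathbf E^+[\eta]=|D|^2+\frac{3\alpha}{2\theta}p^2 .
$$
Since $\sigma_{nn}^2\le|\sigma n|^2$, with equality for eigenvectors,
$$
\mathbf F_n[\eta]\le W-\alpha|\sigma n|^2\le W-\alpha s(\sigma)^2=g(\eta).\tag{3.5}
$$
Define the quadratic form $N=(W-\mathbf Q[\eta])/\alpha$. The hypothesis of Theorem 3.3 is
$$
N(\sigma)\ge s(\sigma)^2\quad\text{for all }\sigma.\tag{3.6}
$$
Its conclusion is that $\Phi_{\mathbf M}\le\alpha N$ for some $\mathbf M=\overline{\mathbf F_n}$, where
$$
\Phi_{\mathbf M}:=W-2\mathbf M[\eta]=-W+4\overline{|\sigma n|^2}-(1+2\theta)\overline{\sigma_{nn}^2}.\tag{3.7}
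$$

Apply the minimax theorem to $\mathcal M$ and the positive semidefinite tensors $\sum_j\sigma_j\otimes\sigma_j$ of unit trace. It shows that it suffices to prove
$$
\min_{\mathbf M\in\mathcal M}\sum_j\Phi_{\mathbf M}(\sigma_j)\le\alpha\sum_jN(\sigma_j)\tag{3.8}
$$
for every finite family $\sigma_1,\dots,\sigma_r$. In a given orthonormal frame we abbreviate
$$
\delta=D_{33}=\sigma_{33}-p,\qquad w=\sigma_{11}-\sigma_{22}.
$$

### 3.5. Poisson Ratios at Least 1/5

This range corresponds to $\theta\ge3/4$. Put $\zeta=4\theta-3\ge0$.

**Lemma 3.7 (Three orthotropic laminates).** In every orthonormal frame, each of the following forms equals $\Phi_{\mathbf M}$ for some $\mathbf M\in\mathcal M$, the last one provided $\theta\le1$:
$$
\frac{\alpha\zeta}{2\theta}p^2-\frac\zeta4\delta^2-\frac\zeta{12}w^2,\tag{3.9}
$$
$$
\alpha\sigma_{33}^2-\frac\theta4w^2-\frac1\theta\Big(\alpha p+\frac\theta2\delta\Big)^2,\tag{3.10}
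$$
$$
\frac\zeta{2\theta}\Big(\alpha\sigma_{33}^2-\frac12w^2\Big).\tag{3.11}
$$

*Proof.* For $\lambda\in[0,1/4]$, set
$$
a_1=a_2=\frac{1-\lambda}3,\qquad a_3=\frac{1+2\lambda}3,\qquad q_k=\frac{1/2-a_k}{1+2\theta}\ge0 .
$$
For each $k$, let $i,j$ be the other two indices. Put mass $2q_k$ on each of $(e_i\pm e_j)/\sqrt2$, and mass $a_k(2\theta-1)/(2\theta+1)$ on $e_k$. This is a probability distribution with $\overline{n_k^2}=a_k$ and $\overline{n_i^2n_j^2}=q_k$. Thus
$$
\overline{|\sigma n|^2}=\sum_ka_k|\sigma e_k|^2,\qquad
\overline{\sigma_{nn}^2}=\sum_k\big(a_k\sigma_{kk}^2-q_k(\sigma_{ii}-\sigma_{jj})^2+4q_k\sigma_{ij}^2\big).
$$
In (3.7), the coefficient of $\sigma_{ij}^2$ is $-2+4(a_i+a_j)-4(1/2-a_k)=0$. The remaining terms are
$$
\frac{\alpha\zeta}{2\theta}p^2+4\alpha\lambda p\delta+\Big((3-\theta)\lambda-\frac\zeta4\Big)\delta^2-\frac13\Big((3-\theta)\lambda+\frac\zeta4\Big)w^2 .
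$$
Take $\lambda=0$, $1/4$ and $\zeta/(4\theta)$, respectively. ∎

**Lemma 3.8 (Separation from the definite cone).** Under (3.6), there is $P\succeq0$ with $\operatorname{Tr}P=1$ and $N(\sigma)\ge\langle P,\sigma\rangle^2$ for all $\sigma$.

*Proof.* The convex sets $\{N<1\}$ and $\{\sigma\succeq I\}$ are disjoint, and the first is a symmetric neighborhood of zero. Choose $A$ with $\langle A,\cdot\rangle\le1$ on the first and $\langle A,\cdot\rangle\ge1$ on the second. Then $\langle A,\cdot\rangle^2\le N$, $A\succeq0$ and $\operatorname{Tr}A\ge1$. Set $P=A/\operatorname{Tr}A$. ∎

**Proposition 3.9 (The range $\nu\ge1/3$).** Theorem 3.3 holds for $1\le\theta<3/2$.

*Proof.* Take a frame with $P=\operatorname{Diag}(\pi_1,\pi_2,\pi_3)$, and put $x_k=\sigma_{kk}$. Let
$$
\operatorname{Var}=\sum_k\pi_kx_k^2-\langle P,\sigma\rangle^2=\min_t\sum_k\pi_k(x_k-t)^2 .
$$
We have $\operatorname{Var}\le\sum_k\pi_k(x_i-x_j)^2$. Indeed, after relabeling so that $x_1\le x_2\le x_3$, the choice $t=x_1+x_3-x_2$ gives this inequality term by term.

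Average (3.10) over the three choices of distinguished axis $e_k$, with weights $\pi_k$. The average of the last square in (3.10) is at least $\theta^2\operatorname{Var}/4$. We obtain $\mathbf M\in\mathcal M$ with
$$
\Phi_{\mathbf M}\le\alpha\langle P,\sigma\rangle^2+(\alpha-\theta/2)\operatorname{Var}\le\alpha N,
$$
since $\alpha\le\theta/2$. ∎

The next range also uses (3.6) on indefinite stresses.

**Proposition 3.10 (The range $1/5\le\nu\le1/3$).** Inequality (3.8) holds for $3/4\le\theta\le1$.

*Proof.* We may assume that its left side is positive. Then $\zeta>0$ by (3.9). Scale the family so that the left side equals $\alpha\zeta/(2\theta)$. As $\zeta/(2\theta)\le1/2$, it remains to prove $\sum_jN(\sigma_j)\ge1/2$.

Identify each linear function of $\sigma$ with the vector of its $r$ values on the family, and use the Euclidean norm on $\mathbb R^r$. Write $x=\sigma_{33}$. Since $\alpha\le3/4\le\theta$, formulas (3.11) and (3.9) give, in every frame,
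$$
\|x\|^2\ge1+\tfrac23\|w\|^2,\qquad \|p\|^2\ge1+\tfrac12\|x-p\|^2+\tfrac16\|w\|^2 .\tag{3.12}
$$
In particular,
$$
\|p\|^2+2x\cdot p\ge2+\|x\|^2.\tag{3.13}
$$

*Case 1: $x\cdot p\le0$ for some choice of $e_3$.* Then $\|p\|\ge\|x\|\ge1$. Let $\xi\in\mathbb R^r$ be the unit vector bisecting $-x$ and $p$, and set $\sigma^*=\sum_j\xi_j\sigma_j$. Since $N\ge0$, Cauchy–Schwarz gives $N(\sigma^*)\le\sum_jN(\sigma_j)$. Moreover,
$$
\sigma^*_{33}\le-\|x\|/\sqrt2,\qquad p^*\ge\|x\|/\sqrt2 .
$$
For every completion of $e_3$ to a frame, (3.12) now yields
$$
2\sigma_{11}^*=3p^*-\sigma_{33}^*+w^*\ge\big(2\sqrt2-\sqrt{3/2}\big)\|x\|\ge\sqrt2 .
$$
By the min–max principle, $\sigma^*$ has two eigenvalues at least $1/\sqrt2$ and one at most $-1/\sqrt2$. Hence $N(\sigma^*)\ge1/2$.

*Case 2: $x\cdot p>0$ for every $e_3$.* Use the frame of $P$, with $\pi_3$ its largest eigenvalue. Put $t=(3\pi_3-1)/2\in[0,1]$ and $y=tx+(1-t)p$. Then
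$$
\langle P,\sigma\rangle=y+\tfrac12(\pi_1-\pi_2)w,\qquad|\pi_1-\pi_2|\le\tfrac12 .
$$
Lemma 3.8 and Young's inequality give, for $0<h<1$,
$$
\sum_jN(\sigma_j)\ge(1-h)\|y\|^2-\frac{1/h-1}{16}\|w\|^2 .
$$
If $t\le1/2$, then (3.12) gives
$$
\|y\|^2=t\|x\|^2+(1-t)\big(\|p\|^2-t\|x-p\|^2\big)\ge1+\tfrac16\|w\|^2,
$$
and we take $h=1/2$. If $t\ge1/2$, then $x\cdot p>0$ and (3.12)–(3.13) give
$$
\|y\|^2\ge t^2\|x\|^2+(1-t)^2\big(2+\|x\|^2\big)\ge\tfrac34+\tfrac13\|w\|^2,
$$
and we take $h=1/3$. In both cases $\sum_jN(\sigma_j)\ge1/2$. ∎

### 3.6. Poisson Ratios below 1/5

Here $0<\theta<3/4$. Put
$$
\omega=1-\tfrac43\theta,\qquad \tau(\sigma)=D-\tfrac34pI,\qquad Y(\sigma)=-\operatorname{adj}\tau(\sigma).
$$
We bound both sides of (3.8) in terms of the eigenvalues $y_1\ge y_2\ge y_3$ of $\widehat Y=\sum_jY(\sigma_j)$.

We need the dual form of Hilbert's theorem [9, 11, 13]: *a totally symmetric fourth-order tensor on $\mathbb R^3$ that is positive semidefinite on $\mathbb S^{3\times3}$ is a finite sum of tensors $u\otimes u\otimes u\otimes u$.*

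**Lemma 3.11 (Lower bound from the adjugate).** Under (3.6), if $y_3>0$, then
$$
\sum_jN(\sigma_j)\ge y_2y_3/y_1 .
$$

*Proof.* Set $G=(\operatorname{Det}\widehat Y)^{1/2}\,\widehat Y^{-1}\succ0$. Then $\operatorname{adj}G=\widehat Y$, and the smallest eigenvalue $\gamma$ of $G$ satisfies $\gamma^2=y_2y_3/y_1$. With $\tau_j=\tau(\sigma_j)$, consider
$$
\mathbf H=\sum_j\tau_j\otimes\tau_j+G\otimes G\succeq\mathbf 0 .
$$
Each difference $H_{abcd}-H_{adcb}$ is a sum of corresponding $2\times2$ minors of the $\tau_j$ and $G$. It vanishes because $\sum_j\operatorname{adj}\tau_j+\operatorname{adj}G=0$. Thus $\mathbf H$ is totally symmetric, and $\mathbf H=\sum_i(u_iu_i^{\mathsf T})\otimes(u_iu_i^{\mathsf T})$.

Add zero stresses or zero vectors until the two representations have equal length. Two such factorizations of one tensor differ by an orthogonal matrix, which we write as $(O\,|\,\phi)$ with last column $\phi$. Therefore
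$$
u_iu_i^{\mathsf T}=\tau(\tilde\sigma_i)+\phi_iG,\qquad\tilde\sigma_i=\sum_jO_{ij}\sigma_j .
$$
With $\tilde p_i=\frac13\operatorname{Tr}\tilde\sigma_i$, orthogonality gives
$$
\sum_iN(\tilde\sigma_i)=\sum_jN(\sigma_j),\qquad\sum_i\phi_i^2=1,\qquad\sum_i\phi_i\tilde p_i=0.\tag{3.14}
$$

Fix $i$, drop the index and tildes, and put $\xi=\phi\gamma$. Then $\sigma=uu^{\mathsf T}-\phi G+\frac74pI$. We claim that
$$
s(\sigma)^2\ge\xi\big(\xi-\tfrac72p\big).\tag{3.15}
$$
If $\phi\le0$, taking traces gives $-\frac94p\ge3|\xi|$, so the right side is nonpositive.

If $\phi>0$, we may assume $\xi>\frac72p$. Restriction to $u^\perp$ shows that $\sigma$ has two eigenvalues at most $-(\xi-\frac74p)<0$. Since the trace is $3p$, the third is at least $2\xi-\frac12p>0$. Now (3.15) follows from
$$
(\xi-\tfrac74p)^2-\xi(\xi-\tfrac72p)=\tfrac{49}{16}p^2\ge0,
$$
$$
(2\xi-\tfrac12p)^2-\xi(\xi-\tfrac72p)=3(\xi+\tfrac14p)^2+\tfrac1{16}p^2\ge0 .
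$$
Summing (3.15) and using (3.6) and (3.14) gives $\sum_jN(\sigma_j)\ge\gamma^2$. ∎

The left side of (3.8) is controlled by axially symmetric laminates. Put $\beta(x)=\frac32-3x-\frac52x^2$.

**Lemma 3.12 (Axially symmetric laminates).** Let $0<\theta<3/4$ and $x\in[0,\frac1{16}]\cup\{\frac67,1\}$. For every orthonormal frame there is $\mathbf M\in\mathcal M$ with
$$
\Phi_{\mathbf M}(\sigma)\le\omega\big(2x^2\operatorname{Tr}Y(\sigma)+\beta(x)Y_{33}(\sigma)\big)\quad\text{for all }\sigma .
$$

*Proof.* See Appendix A. ∎

**Proposition 3.13 (The range $\nu<1/5$).** Inequality (3.8) holds for $0<\theta<3/4$.

*Proof.* Apply Lemma 3.12 with $e_3$ an eigenvector of $\widehat Y$. The left side of (3.8) is at most $\omega\psi(x,y)$, where $y$ is the corresponding eigenvalue and
$$
\psi(x,y)=2x^2(y_1+y_2+y_3)+\beta(x)y .
$$
If $y_3\le0$, then $\psi(0,y_3)\le0$ and we are done.

Otherwise scale the family so that $(y_1,y_2,y_3)=(1,1-a,v)$, with $v>0$ and $0\le a\le1-v$. Since $\frac32\omega\le\alpha$, Lemma 3.11 reduces the claim to finding a choice with $\psi\le\frac32v(1-a)$. Put $m=\min\{v,1/4\}$.

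1. If $a\le m/3$, take $x=m/4$ and $y=y_3$. Then
$$
\psi\le\tfrac32v-3xv+4x^2\le\tfrac32v-\tfrac12mv\le\tfrac32v(1-a).
$$
2. If $v\le1/4$ and $a\ge v/3$, use $\psi(1,y_1)=2(v-a)$. The required inequality is $v\le a(4-3v)$, which holds.
3. If $v\ge1/4$ and $a\ge1/12$, use $\psi(\frac67,y_1)=(3+144(v-a))/98$. The required inequality is $1-v\le a(48-49v)$. It holds because $v\le11/12<36/37$.

These cases are exhaustive. ∎

Propositions 3.5, 3.9, 3.10 and 3.13 complete the proof of Theorem 3.3.

## 4. Results on Sharpness

We now construct design problems within the setting of Section 3.1. They have a nondegenerate weak phase, a clamped face and bounded tractions.

### 4.1. Uniformly Loaded Bar

For a positive integer $m$, let $\Omega_m=(0,1)^{d-1}\times(0,m^2)$, clamped at $x_d=0$. Given constant stresses $\sigma_j$, apply the tractions $\sigma_jn$ on the rest of the boundary. Then $\ell_j(u)=\int_{\Omega_m}\langle\sigma_j,\varepsilon(u)\rangle$.

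**Lemma 4.1 (Lower bound for all two-phase designs).** There is $C$, depending only on the phases and the $\sigma_j$, such that
$$
\frac{J_{\rm hom}(V)}{|\Omega_m|}\ge\min_{\mathbf M\in\mathcal M}\sum_j\mathbf L(V,\mathbf M)^{-1}[\sigma_j]-\frac Cm .
$$

*Proof.* Extend a two-phase design $\mathbf E$ of fraction $\rho\le V$ periodically, with cell $\Omega_m$. By Theorem 3.1, its effective tensor satisfies $\mathbf E^*\preceq\mathbf L(\rho,\mathbf M)\preceq\mathbf L(V,\mathbf M)$ for some $\mathbf M\in\mathcal M$. The cell displacement $u_j$ with mean stress $\sigma_j$ satisfies
$$
\int_{\Omega_m}\big(2\langle\sigma_j,\varepsilon(u_j)\rangle-\mathbf E[\varepsilon(u_j)]\big)=m^2(\mathbf E^*)^{-1}[\sigma_j],\qquad\int_{\Omega_m}|\varepsilon(u_j)|^2\le Cm^2 .
$$
On one of the first $m$ unit cubes, $\int|\varepsilon(u_j)|^2\le Cm$. After subtracting a rigid motion, Korn's inequality bounds the squared $H^1$ norm of $u_j$ there by $Cm$.

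Multiply $u_j$ by the continuous function of $x_d$ that is zero below this cube, one above it, and affine within it. The result lies in $\mathcal U_0$. The first integrand is unchanged above the cube. Elsewhere, its old integral is at most $Cm$, because it is pointwise at most $(\mathbf E^-)^{-1}[\sigma_j]$, and its new integral is at least $-Cm$. Hence $c_j(\mathbf E)\ge m^2(\mathbf E^*)^{-1}[\sigma_j]-Cm$ by (3.1). ∎

**Proposition 4.2 (From tensor gaps to design gaps).** Let $0\le\mathbf Q[\cdot]\le g$. For strains $\eta_1,\dots,\eta_k$, set
$$
q=\sum_j\mathbf Q[\eta_j],\qquad h=\max_{|n|=1}\sum_j\mathbf F_n[\eta_j].
$$
If $1\le K<q/h$, there is a bar problem with $k$ loadcases, a weak phase $\mathbf E^-=\chi\mathbf E^+$ with $0<\chi<1$, and a budget $V<1/K$ such that
$$
J_{\rm hom}(V)>KJ_{\rm HS}(V),\qquad J_{\rm hom}(KV)>J_{\rm HS}(V).
$$

*Proof.* Take $\sigma_j=\mathbf Q\eta_j$ and put $c_0=\sum_j(\mathbf E^+)^{-1}[\sigma_j]$. The constant design $\mathbf L(V,\mathbf Q)$ is admissible by Lemma 3.2. Since $(\mathbf R+V\mathbf Q)^{-1}[\mathbf Q\eta]\le\mathbf Q[\eta]/V$, the constant stresses give
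$$
J_{\rm HS}(V)/|\Omega_m|\le c_0+(1-V)q/V .
$$
On the other hand, $\sum_j\langle\sigma_j,\eta_j\rangle=q$. For every $V'\in(0,1)$, Lemma 4.1 and Cauchy–Schwarz therefore give
$$
\frac{J_{\rm hom}(V')}{|\Omega_m|}\ge c_0+\frac{(1-V')q^2}{\sum_j\mathbf R[\eta_j]+V'h}-\frac Cm .
$$
Use $V'=V$ and $V'=KV$. If the terms containing $\mathbf R$ and $C/m$ are omitted, both required inequalities hold strictly for small $V$. Fix such a $V$. Then choose $\chi$ small, using $\mathbf R=\chi\mathbf E^+/(1-\chi)$, and finally choose $m$ large. ∎

### 4.2. Worst-Case Ratios

Let $K_d(\nu)$ be the supremum of $J_{\rm hom}/J_{\rm HS}$ over all problems of Section 3.1 with nonzero loads whose stiff phase has Poisson ratio $\nu$.

**Theorem 4.3 (Sharpness of the factor two).** In the plane, $K_2(\nu)=2$ for every $\nu\in(-1,1)$. In space, for every $\nu\in(-1,1/2)$,
$$
\frac{79}{49}\le\max\Big\{\frac{16(1-\nu)}{(3-\nu)^2},\ 1+\frac{4(1+\nu)}{(3-\nu)^2}\Big\}\le K_3(\nu)\le2 .
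$$
In particular, $K_3(\nu)\to2$ as $\nu\to-1$. The planar bound and the first spatial bound use two loadcases, and the second spatial bound uses three.

*Proof.* The upper bounds follow from Theorem 3.4. For the lower bounds we apply Proposition 4.2, with the normalizations of Section 3.

*Two planar shears.* Take $\mathbf Q[\eta]=|\eta|^2/2$ and $\eta_j=Z(e_j)$ for $j=1,2$. Then $q=2$, while $\sum_j(t\cdot\eta_jt)^2=1$ for every unit vector $t$. Thus $q/h=2$.

*Two spatial shears.* In terms of the $2\times2$ block $\eta_\perp$ of $\eta$ on $n^\perp$, formula (2.1) is the plane-stress energy
$$
\mathbf F_n[\eta]=\big|\eta_\perp-\tfrac12(\operatorname{Tr}\eta_\perp)I\big|^2+\theta(\operatorname{Tr}\eta_\perp)^2 .
$$
Take $\mathbf Q[\eta]=2(\eta_{13}^2+\eta_{23}^2)$. Choosing $n$ orthogonal to $e_3$ and to $(\eta_{13},\eta_{23},0)$ shows that $\mathbf Q[\cdot]\le g$. For $\eta_j=(e_je_3^{\mathsf T}+e_3e_j^{\mathsf T})/\sqrt2$, $j=1,2$, and $y=1-n_3^2$,
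$$
\mathbf F_n[\eta_1]+\mathbf F_n[\eta_2]=y\big(2+2\theta-(1+2\theta)y\big).
$$
Therefore
$$
\frac qh=\frac{2(1+2\theta)}{(1+\theta)^2}=\frac{16(1-\nu)}{(3-\nu)^2}.
$$

*Two shears and an axial strain.* Take
$$
\mathbf Q[\eta]=W-\alpha|\sigma e_3|^2=\mathbf F_{e_3}[\eta]+(\theta+\tfrac12)(\eta_{13}^2+\eta_{23}^2).
$$
By (3.5), this form lies between $0$ and $g$. With $a=4\theta/(1+\theta)$, use the strains $\operatorname{Diag}(1,1,1-a)$, $a\eta_1/\sqrt2$ and $a\eta_2/\sqrt2$. For every $n$, their $\mathbf F_n$-energies sum to
$$
\tfrac12a^2y^2+\theta(2-ay)^2+\tfrac12a^2y\big(2+2\theta-(1+2\theta)y\big)=4\theta .
$$
Since $q=4\theta+a^2(1+2\theta)/4$,
$$
\frac qh=1+\frac{\theta(1+2\theta)}{(1+\theta)^2}=1+\frac{4(1+\nu)}{(3-\nu)^2}.
$$

The first spatial bound decreases in $\nu$ and the second increases. At $\nu=1/5$ they equal $80/49$ and $79/49$. ∎

By the second inequality in Proposition 4.2, the same lower bounds apply to the factor by which the volume must be increased to match the HS-FMO compliance.

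## 5. Conclusions

For two well-ordered isotropic phases in two or three dimensions, single-energy HS bounds determine the optimal multi-loadcase compliance within a factor of two (Theorem 3.4). No tighter model that still admits all two-phase designs can improve the HS-FMO value by more than this factor. The examples of Section 4 show that no smaller universal factor is possible in either dimension.

In the plane, the worst-case ratio is exactly two for every stiff phase, and the orthotropic restriction of [14] loses nothing further. In space, we have not determined $K_3(\nu)$ for an individual Poisson ratio. Theorem 4.3 confines it to $[79/49,2]$, with a lower bound that tends to $2$ as $\nu\to-1$ and to $49/25$ as $\nu\to1/2$. Finding this function, and treating phases that are anisotropic or not well ordered, are natural next steps.

## Appendix A. Axially Symmetric Laminates

This appendix proves Lemma 3.12.

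*Step 1: the distribution of normals.* For $x\in[0,1]$, define $u$ and $v$ by
$$
(\omega+\theta)u=\omega x+\theta/3,\qquad(1+2\theta)v=2\theta u+\omega x^2 .\tag{A.1}
$$
Here $\omega+\theta=1-\theta/3$. Thus $0<u<1$ and $u\ge\omega x^2$, which gives $v\le u$. Also $\omega(x-u)=\theta(u-\frac13)$, so $\omega x^2\ge\omega u^2+2\theta u(u-\frac13)$. It follows that
$$
(1+2\theta)(v-u^2)\ge\tfrac43\theta u(1-u)\ge0 .
$$
Let $n_3^2=v/u$ with probability $u^2/v$, let $n_3=0$ otherwise, and take the azimuth to be uniform. Then $\overline{n_3^2}=u$ and $\overline{n_3^4}=v$.

*Step 2: evaluation of $\Phi_{\mathbf M}$.* Set $t_1=2(\sigma_{13}^2+\sigma_{23}^2)$ and $t_2=w^2/2+2\sigma_{12}^2$, so that $|D|^2=\frac32\delta^2+t_1+t_2$. Averaging gives
$$
\overline{D_{nn}}=\frac{3u-1}2\delta,\qquad\overline{|Dn|^2}=\frac{1+3u}4\delta^2+\frac{1+u}4t_1+\frac{1-u}2t_2,
$$
$$
\overline{D_{nn}^2}=\frac{9v-6u+1}4\delta^2+(u-v)t_1+\frac{1-2u+v}4t_2 .
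$$
Formula (3.7) can be written as
$$
\Phi_{\mathbf M}=-|D|^2+4\overline{|Dn|^2}-(1+2\theta)\overline{D_{nn}^2}+4\alpha p\overline{D_{nn}}-\frac{3\alpha\omega}{2\theta}p^2 .
$$
Put $h=(3-4\theta)/(3-\theta)\in(0,1)$. Substituting (A.1) yields
$$
\frac{\Phi_{\mathbf M}}\omega=x^2t_1+\frac{3-6x-x^2}4t_2+\frac{-3+18x-9x^2}4\delta^2+(2+h)(3x-1)p\delta-\frac{3\alpha}{2\theta}p^2,
$$
where
$$
\frac{3\alpha}{2\theta}=\frac{3(2+h)}{4(1-h)}\ge\frac32+\frac94(h+h^2).
$$

*Step 3: comparison.* By definition,
$$
\operatorname{Tr}Y=\tfrac12|D|^2-\tfrac{27}{16}p^2,\qquad Y_{33}=\tfrac12t_2-\big(\tfrac12\delta+\tfrac34p\big)^2 .
$$
Set $b=(35x^2-30x+3)/8$ and $\ell=(-15x^2+30x-7)/8$. The terms in $t_1$ and $t_2$ cancel in the following difference, leaving
$$
2x^2\operatorname{Tr}Y+\beta(x)Y_{33}-\frac{\Phi_{\mathbf M}}\omega\ \ge\ b\delta^2-\big(\ell+h(3x-1)\big)p\delta+\Big(\frac{33-18b}{40}+\frac94(h+h^2)\Big)p^2 .
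$$
Compare the coefficients of $1$, $h$ and $h^2$ in the discriminant. The right side is nonnegative provided that $b>0$ and
$$
10\ell^2\le b(33-18b),\qquad2|\ell|\,|3x-1|\le9b,\qquad(3x-1)^2\le9b.\tag{A.2}
$$
For $x=1$ we have $b=\ell=1$. For $x=6/7$ we have $b=3/8$ and $\ell=377/392$. Both satisfy (A.2).

For $0\le x\le1/16$ we have $1/7\le b\le3/8$, $|3x-1|\le1$, and
$$
|\ell|=b+\tfrac12-\tfrac52x^2\le b+\tfrac12 .
$$
The last two conditions in (A.2) follow from $2b+1\le9b$. The first follows from $28b^2-23b+\frac52\le0$, which holds at $b=1/7$ and $b=3/8$, and hence between them. ∎
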